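\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\IP}{\operatorname{IP}}
\newcommand{\LP}{\operatorname{LP}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\wid}{\operatorname{width}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\title[Gr\"obner gaps and wide Markov moves]
{On the rarity of Gr\"obner gaps \\ and the width of Markov moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Gr\"obner basis element with a large entry at the cell being minimized certifies a large gap between the linear and integer lower bounds on that cell of a contingency table. O'Shea showed that Sullivant's gaps of this kind lie on standard pairs of exponentially large codimension, and asked a two-part question aimed at showing that all such gaps are rare. We prove that they have positive codimension in every hierarchical model, and that this is best possible: some binary logit models have doubly exponential gaps of this kind in codimension one. We also answer both parts of the question in the negative. The largest support of a reduced Gr\"obner basis element, over hierarchical models of rank at most $r$, is $(1+o(1))\,r\log_2 r$. It is attained asymptotically by indispensable moves with a large entry in the binary model of all two-way margins.
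\end{abstract}

\maketitle

\section{Introduction}

An agency that publishes some margins of a confidential table has to decide what they reveal about each cell. If every table with those margins has a positive count in some cell, then the existence of such respondents has been disclosed. Deciding this is an integer program, and it is tempting to solve its linear relaxation instead. The danger is that the relaxation declares that the cell could be empty when it cannot.

Gr\"obner bases produce failures of exactly this kind. Call the cell $0$, and suppose that $g=u-v$ belongs to a reduced Gr\"obner basis for minimizing it, with $u_0=\alpha\ge2$. For the margins of $u-e_0$, the integer lower bound is $\alpha-1$ and the linear lower bound is zero \cite[Corollary 4.3]{HosStu}, \cite[Proposition 2.1]{OShea}. We call this a {\em Gr\"obner gap}. Sullivant \cite{Sul} found Gr\"obner gaps of size $2^{n-3}-1$ in a logit model on $n$ binary variables. O'Shea \cite{OShea} then showed that their margins are rare: they lie on a standard pair of codimension at least $2^{n-2}-1$ in the cone of all margins. On the basis of computations he suggested that Gr\"obner gaps may always be rare. Watson \cite{Wat} later investigated rarity computationally for small tables.

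We determine how far O'Shea's theorem extends to arbitrary models. Write $\LP(b)$ and $\IP(b)$ for the two lower bounds on cell $0$ given margins $b$, and $M(q)$ for the set of margins of tables with total count $q$. The remaining terms are defined in Section~\ref{sec:rare}. A short argument confirms the suggestion.

\begin{theorem}\label{thm:rare}
Consider any hierarchical model with $N$ cells.
\begin{enumerate}
\item Every standard pair whose image contains the margins of a Gr\"obner gap has codimension at least one.
\item For every $q\ge1$, at most a fraction $N^3/q$ of the margins $b\in M(q)$ satisfy $\LP(b)=0<\IP(b)$.
\end{enumerate}
\end{theorem}

One dimension is much less than $2^{n-2}-1$, and one might expect a larger gap to force a larger codimension. Our first construction shows that it does not, even among logit models.

\begin{theorem}\label{thm:codim}
For every $m\ge3$ there is a logit model on $3m+1$ binary variables with an indispensable move $u-v$ such that
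$$\alpha:=u_0\ge 2^{\,2^{m-2}-1}$$
and $u-e_0$ lies in a standard pair of codimension one. For some $c_m>0$ and all large $q$, at least a fraction $c_m/q$ of the margins $b\in M(q)$ have $\LP(b)=0$ and $\IP(b)=\alpha-1$.
\end{theorem}

O'Shea proposed a different route to rarity \cite[Question 4.1]{OShea}. He asked (1) whether a Gr\"obner basis element whose support exceeds the rank of the model can only have entries $0,\pm1$, and (2) whether the free directions of the standard pair of a Gr\"obner gap always lie inside the support of $g$. He reports that Kahle verified (1) for all models in the Markov Bases Database. Our second construction refutes both statements and gives the sharp replacement for (1). For a positive integer $a$, let $\wid_a(g)$ be the number of entries of $g$ of absolute value at least $a$. Let $K_n$ be the model of all two-way margins of $n$ binary variables, whose rank is $1+n+\binom n2$. Logarithms are to base two.

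\begin{theorem}\label{thm:wide}
\textup{(1)} In a hierarchical model of rank $r$, every element $g$ of every reduced Gr\"obner basis satisfies, uniformly in $a\ge1$ as $r\to\infty$,
$$\wid_a(g)\le 2r+1+(1+o(1))\frac{r\log r}{\log(a+1)}.$$
\textup{(2)} Let $1\le a\le n^{o(1)}$ and let $r$ be the rank of $K_n$. For large $n$, the model $K_n$ has an indispensable move $g=u-v$ with
$$\wid_a(g)=(1+o(1))\frac{r\log r}{\log(a+1)}.$$
Moreover $u_0\ge n^2$, and no standard pair containing $u-e_0$ has all of its free directions in $\supp(g)$.
\end{theorem}

In particular, every Markov basis of $K_n$ contains a move that alters $(1+o(1))n^2\log n$ cells at once, and some Markov basis needs no more. The closest earlier constructions for $K_n$ that we know are those of Develin and Sullivant \cite[Proposition 2.7]{DevSul}, with $2n+2$ cells, and of Kr\'al', Norine and Pangr\'ac \cite[Section 3]{KNP}, with $n^{2-\varepsilon}$ cells. For large $n$ both are smaller than the rank. De Loera and Onn \cite{DO1} showed that Markov moves of three-way tables can contain any prescribed integer vector, but the rank of the model grows with that vector.

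The upper bounds above use familiar methods. In particular, bounds of order $r\log r$ on supports of optimal integer solutions are known \cite{ES,ADEOW,BJK}, and the constant in Theorem~\ref{thm:wide}(1) comes from the counting bound for coin weighing \cite{ER}. The main contributions are the two constructions. Sections \ref{sec:rare}, \ref{sec:codim} and \ref{sec:wide} prove the three theorems in turn. In the latter two we first deduce the theorem from a proposition and then build the vector that the proposition requires.

\section{Gr\"obner Gaps Are Always Rare}\label{sec:rare}

A {\em hierarchical model} consists of a nonempty simplicial complex on $[n]$ and numbers of levels $d_1,\dots,d_n$. It has $N=d_1\cdots d_n$ cells, and a {\em table} is a vector in $\N^N$. The $0/1$ matrix $A$ sends a table to its margins on the facets of the complex. We write $r=\rank A$, and $A_\tau$ for the columns indexed by a set $\tau$ of cells. The {\em fibre} of a table is the set of tables with the same margins. Thus $\IP(b)$ is the least value of $t_0$ over tables with $At=b$, and $\LP(b)$ is the least value over real $t\ge0$ with $At=b$. A table $p$ is {\em optimal} if $p_0=\IP(Ap)$.

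A {\em move} is an integer vector $g\in\ker A$, written $g=g^+-g^-$ with nonnegative parts of disjoint support. A nonzero move is {\em primitive} if $0$ and $g$ are the only moves $f$ with $-g^-\le f\le g^+$. It is {\em indispensable} if the fibre of $g^+$ is $\{g^+,g^-\}$. Up to sign, an indispensable move lies in every Markov basis and hence in every reduced Gr\"obner basis.

For Gr\"obner gaps we use term orders that compare the entries at cell $0$ first. If $g=u-v$ is in such a reduced basis and $u_0=\alpha\ge2$, then $u$ is not optimal while $u-e_0$ is. The real vector $u-e_0-\frac{\alpha-1}{\alpha}g$ is nonnegative and vanishes at cell $0$, so $\LP(A(u-e_0))=0$.

We use standard pairs \cite{STV} in the form given in \cite[Section 3]{OShea}. For a table $\gamma$ that vanishes on $\tau$, the pair $(\gamma,\tau)$ is the set $\gamma+\N^\tau$. The cells of $\tau$ are its {\em free directions}. The pair is {\em associated} if all of its tables are optimal, and {\em standard} if it is maximal under inclusion among associated pairs. Its {\em image} is its image under $A$, and its {\em codimension} is $r-\rank A_\tau$.

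The following property of hierarchical models is well known; compare \cite{HosSul}.

\begin{lemma}\label{lem:kernel}
The space $\ker A$ is spanned by vectors with entries in $\{0,\pm1\}$. If it is nonzero, it contains such a vector $c$ with $c_0=1$.
\end{lemma}

\begin{proof}
Split each $\R^{d_i}$ into constant vectors and vectors of sum zero. Taking tensor products gives an orthogonal decomposition $\R^N=\bigoplus_{F\subseteq[n]}V_F$, where $F$ records the factors of sum zero. The row space of $A$ is the sum of the $V_F$ over faces, so the kernel is the sum over non-faces. Each $V_F$ is spanned by tensor products of all-ones vectors and differences of two unit vectors. Permuting levels and changing sign gives $c$.
\end{proof}

\begin{proposition}\label{pro:rare}
Let $p$ be an optimal table such that $p_0\ge1$ and $p+e_0$ is not optimal. Then every associated pair containing $p$ has positive codimension.
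\end{proposition}

\begin{proof}
Let $(\gamma,\tau)$ be such a pair. Since $p+e_0$ is not optimal, $0\notin\tau$, and so $\gamma_0=p_0\ge1$. Suppose that $\rank A_\tau=r$. For each cell $l\notin\tau\cup\{0\}$ there is then a move $f^l$ supported in $\tau\cup\{l\}$ with $f^l_l\ge1$. The move $f=-c+\sum_l f^l$ has $f_0=-1$ and is nonnegative outside $\tau\cup\{0\}$. Adding $f$ improves any table of the pair whose entries on $\tau$ are large enough, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
(1) If $p$ is any optimal table with $Ap=A(u-e_0)$, then $p_0=\alpha-1\ge1$, and $p+e_0$ is improved by $v$. So Proposition~\ref{pro:rare} applies.

(2) We may assume that $\ker A\ne0$ and $q>N^3$. Let $L(q)$ and $H(q)$ count the margins in $M(q)$ with $\LP=0$ and with $\IP=0$ respectively. We first make quantitative the familiar fact that an affine semigroup contains a translate of its saturation \cite{Kho}.

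By Lemma~\ref{lem:kernel}, the space $V=\{f\in\ker A:f_0=0\}$ has a basis of integer vectors $f-f_0c$ with entries in $[-2,2]$. Rounding coefficients in this basis shows that every point of $V$ is within $\ell_\infty$-distance $N$ of an integer point of $V$.

Let $b=At\in M(q)$, with $t$ a table, and suppose that $Ay=b$ for a real $y\ge0$ with $y_0=0$. Rounding $y-(t-t_0c)\in V$ gives an integer vector $y'$ with $Ay'=b$, $y'_0=0$ and all entries at least $-N$. Adding $N$ to each cell other than $0$ makes $y'$ a table and translates $b$ by a fixed vector. Hence
$$L(q)\le H(q+D),\qquad D=N(N-1).$$

For each margin with $\IP=0$, choose the lexicographically least table that has these margins and vanishes at $0$. The chosen tables are closed under decreasing an entry: if $t$ were preferred to $p-e_l$, then $t+e_l$ would be preferred to $p$. Summing the entries of the chosen tables of total $k+1$ therefore gives
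$$(k+1)H(k+1)\le\sum_{p}\sum_{l\ne0}(p_l+1)=(k+N-1)H(k),$$
where $p$ runs over the chosen tables of total $k$. Consequently
$$\frac{H(q)}{L(q)}\ge\frac{H(q)}{H(q+D)}\ge\Bigl(1-\frac Nq\Bigr)^{D}\ge1-\frac{N^3}{q}.$$
Thus $L(q)-H(q)\le(N^3/q)L(q)\le(N^3/q)|M(q)|$.
\end{proof}

\section{A Construction Of Large Gaps In Codimension One}\label{sec:codim}

Divide $3m$ binary variables into three groups of $m$. Let $\Gamma$ be the complex of those subsets of $[3m]$ that contain at most one entire group. Our model is
$$\operatorname{logit}(\Gamma)=\{F\cup\{3m+1\}:F\in\Gamma\}\cup2^{[3m]}.$$
Its cells are pairs $(x,\epsilon)$ with $x\in\{0,1\}^{3m}$ and $\epsilon\in\{0,1\}$. Its matrix $A$ is the Lawrence lifting of $A(\Gamma)$, with kernel $\{(f,-f):f\in\ker A(\Gamma)\}$. So a function $h$ on the cells lies in the row space of $A$ exactly when $h(\cdot,0)-h(\cdot,1)$ lies in the row space of $A(\Gamma)$. Every primitive move of a Lawrence lifting is indispensable \cite[Theorem 7.1]{Stu}.

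Put $T=2^{m-2}-1$. We will find a facet of the cone of margins from which cell $0$ has distance $1$, while every other cell off the facet has distance at least $2^T$.

\begin{proposition}\label{pro:psi}
The row space of $A(\Gamma)$ contains an integer vector $\psi$ with the following properties.
\begin{enumerate}
\item[(a)] $\psi_0=1$. There are other nonzero entries, and all of them have absolute value at least $2^T$.
\item[(b)] Every vector of the row space supported in $\supp(\psi)$ is a multiple of $\psi$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:codim}]
Define $h(x,0)=\psi^+_x$ and $h(x,1)=\psi^-_x$. This nonnegative function is in the row space of $A$, so $h\cdot t$ is constant on each fibre. Let $\tau$ be its zero set.

Suppose that $h'$ is in the row space and vanishes on $\tau$. Then $h'(\cdot,0)-h'(\cdot,1)$ is supported in $\supp(\psi)$, so it equals $\lambda\psi$ for some $\lambda$. For each $x$, at least one of $(x,0)$ and $(x,1)$ lies in $\tau$, and it follows that $h'=\lambda h$. Thus $\rank A_\tau=r-1$, and adding any further column to $A_\tau$ raises the rank to $r$.

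Let $\alpha$ be the least $k$ for which $(ke_0,\tau)$ contains a non-optimal table. To see that it exists, take a cell $l\notin\tau\cup\{0\}$. The vector $A(h_le_0-e_l)$ lies in the span of $A_\tau$. Clearing denominators gives a move $f$ supported in $\tau\cup\{0,l\}$ with $f_0>0>f_l$. Then $f^+$ is a non-optimal table in $(f_0e_0,\tau)$.

Every table $t$ with the margins of a table in $(ke_0,\tau)$ has $h\cdot t=k$. When $k<2^T$, property (a) forces $t_0=k$. Hence $\alpha\ge2^T\ge2$.

Choose $u$ coordinatewise minimal among the non-optimal tables of $(\alpha e_0,\tau)$. By the choice of $\alpha$, every other table below $u$ is optimal. Let $t$ improve $u$, and write $u-t$ as a sum of primitive moves without cancellation. Some summand $g$ has $g_0>0$. Then $g^+\le u$ is not optimal, so $g^+=u$. Thus $g=u-v$ is indispensable and $u_0=\alpha$.

The pair $((\alpha-1)e_0,\tau)$ is associated, contains $u-e_0$, and has codimension one. A strictly larger associated pair would have a further free direction, and so codimension zero. Proposition~\ref{pro:rare} excludes this, so the pair is standard.

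Finally, the margins of every table in $u-e_0+\N^\tau$ have $\LP=0$ and $\IP=\alpha-1$. Using $r-1$ independent columns of $A_\tau$, we obtain $\Omega(q^{r-2})$ such margins in $M(q)$. Since $M(q)$ consists of integer points in the $q$-th dilate of a polytope of dimension $r-1$, it has $O(q^{r-1})$ elements.
\end{proof}

It remains to construct $\psi$. We use Alexander duality for binary models (see \cite{BerSul}), and then encode linear equations in a three-way table, in the spirit of \cite{DO2}. Repeated doubling would create the entries $1,2,4,\dots$, which (a) forbids. We hide these numbers as differences of large ones.

\begin{proof}[Proof of Proposition~\ref{pro:psi}]
Put $\chi_F(x)=(-1)^{\sum_{s\in F}x_s}$. The row space of $A(\Gamma)$ consists of the vectors orthogonal to $\chi_F$ for all $F\notin\Gamma$. Now $F\notin\Gamma$ exactly when its complement lies inside one group, and multiplication by $\chi_{[3m]}$ replaces each character by that of the complementary set.

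Regard each group as one variable with $2^m$ levels, and write $x=(i,j,k)$. We conclude that $\psi=\chi_{[3m]}w$ is in the row space exactly when the three-way array $w(i,j,k)$ has zero one-way margins. It suffices to find such an array with properties (a) and (b), where (b) now refers to arrays with zero one-way margins.

Consider the following equations in unknowns $Y,X_0,\dots,X_T$:
\begin{equation}\label{eq:chain}
X_{s+1}+Y-X_s-X_s=0\quad(0\le s<T),\qquad X_T-Y-Y=0.
\end{equation}
Let $\mu(Z)\ge2$ be the number of occurrences of the unknown $Z$, counting repetitions. These numbers sum to $4T+3$. We build a simple bipartite graph between levels of $i$ and levels of $j$, with labelled edges.
\begin{itemize}
\item For $1\le s\le T$, take a cycle of length $2\mu(X_s)$ on new vertices, labelled alternately $X_s$ and $-X_s$.
\item Join two new vertices $i_0,j_0$ by three internally disjoint paths with new interior vertices. The first is a single edge labelled $X_0-Y$. The second has $2\mu(Y)+1$ edges, labelled $Y,-Y,\dots,Y$. The third has $2\mu(X_0)+1$ edges, labelled $-X_0,X_0,\dots,-X_0$.
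\end{itemize}
The edge weightings that sum to zero at every vertex are exactly those obtained by giving values to the unknowns.

Next we assign to each edge $(i,j)$ a level $k$, which makes it a cell. Each equation in \eqref{eq:chain} receives two levels of its own. For each of its terms, assign an unused edge with that label to the first level, and an unused edge with the opposite label to the second. Three edges remain, labelled $X_0-Y$, $Y$ and $-X_0$. Assign them to one further level $k_0$. We have used $4T+4=2^m$ levels of each of $i$ and $j$, and $2T+3$ levels of $k$. Name the levels so that $(i_0,j_0,k_0)$ is cell $0$.

An array supported on these cells has zero one-way margins exactly when it comes from a solution of \eqref{eq:chain}. With $\delta=X_0-Y$, the equations say that $X_s-Y=2^s\delta$ and $Y=2^T\delta$. The solutions therefore form a line. For $\delta=1$ the entry at cell $0$ is $1$, and each of the other chosen cells has entry $\pm2^T$ or $\pm(2^T+2^s)$. This gives (a) and (b).
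\end{proof}

\section{Wide Markov Moves Via Coin Weighing}\label{sec:wide}

We begin with the upper bound, which shows what the construction must achieve. Throughout this section $\beta=a+1$.

\begin{proof}[Proof of Theorem~\ref{thm:wide}\textup{(1)}]
Call a table {\em least} if it is the smallest in its fibre for the given term order. Every table below a least table is least, so distinct tables below it have distinct margins.

Suppose that a least table has $k\ge1$ entries that are at least $a$. Let $t$ be independent and uniform on $\{0,\dots,a\}$ in those cells, and zero elsewhere. Then $t$ has entropy $k\log\beta$, and it is determined by its products with $r$ independent rows of $A$. Each product is an integer random variable of variance $\sigma^2\le k(\beta^2-1)/12$. Its entropy is at most
$$\tfrac12\log\bigl(2\pi e(\sigma^2+\tfrac1{12})\bigr)\le\tfrac12\log(2k\beta^2),$$
as one sees by adding an independent uniform variable on $[0,1]$ and comparing with a Gaussian. Hence
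$$k\le r+\frac{r\log(2k)}{2\log\beta}.$$
As $\beta\ge2$, this gives $k=O(r\log r)$, and so $\log(2k)\le(1+o(1))\log r$. If $u-v$ is in the reduced Gr\"obner basis with leading term $u$, then $v$ and $u-e_l$ are least for every $l\in\supp(u)$. Applying the bound to both proves the claim.
\end{proof}

Each half of our move must therefore be about as wide as a least table can be. We will construct one wide table that is determined by its margins, and use it twice.

\begin{proposition}\label{pro:w}
Let $1\le a\le n^{o(1)}$. For large $n$ there is an integer vector $w$, indexed by the cells of a table on $n-1$ binary variables, such that:
\begin{enumerate}
\item[(a)] $w$ is a primitive move for the model of all one-way margins;
\item[(b)] $|w|=w^++w^-$ is the only table with its two-way margins;
\item[(c)] at least $(\frac12-o(1))n^2\log n/\log\beta$ entries of $w$ equal $a$, and some entry has absolute value at least $n^2$;
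\item[(d)] some variable is zero on every cell of $\supp(w)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:wide}\textup{(2)}]
Write tables on $n$ variables as two layers, according to the last variable, and put $u=(w^+,w^-)$ and $v=(w^-,w^+)$. By (a), they have the same two-way margins.

Let $(t,t')$ be any table in their fibre. By (b), $t+t'=|w|$. The margins involving the last variable show that $f=w^+-t$ has zero one-way margins, and $0\le t\le|w|$ gives $-w^-\le f\le w^+$. So $f$ is $0$ or $w$, and $(t,t')$ is $u$ or $v$. Thus $g=u-v=(w,-w)$ is indispensable.

Since $r\log r=(1+o(1))n^2\log n$, property (c) and part (1) give the stated width. After interchanging the levels of some variables, we may assume that a largest entry of $u$ is at cell $0$. Then $u_0\ge n^2$.

Now let $(\gamma,\tau)$ be an associated pair containing $u-e_0$, with $\tau\subseteq\supp(g)$. All of its tables are supported in $\supp(g)$. By (d), some variable $\zeta$ is constant on $\supp(g)$. Let $l$ be a cell at which $\zeta$ takes its other value, let $p$ be in the pair, and let $k\ge0$. In any table with the margins of $p+ke_l$, the margins involving $\zeta$ force the layer containing $l$ to be exactly $ke_l$. So $p+ke_l$ is optimal. Hence $(\gamma,\tau\cup\{l\})$ is associated, and $(\gamma,\tau)$ is not standard.
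\end{proof}

To construct $w$, we identify a cell with the set of variables that equal $1$ there. We view a table as a multiset of cells, called its {\em records}. Two tables have the same two-way margins exactly when every polynomial of degree at most two has the same sum over their records.

The first ingredient is a small switch, which will make $w$ primitive.

\begin{lemma}\label{lem:switch}
Let $Q\ge2$ be an integer and $\xi$ a variable. There are a set $\Theta$ of $O(\log Q)$ further variables, a family $\mathcal C$ of subsets of $\Theta\cup\{\xi\}$, and nonzero integers $w_C$ for $C\in\mathcal C$, such that:
\begin{enumerate}
\item every $C$ has at least two elements, and the incidence graph of sets and variables has no cycle of length at most six;
\item the solutions of the equations $\sum_{C\ni\theta}f_C=0$, $\theta\in\Theta$, are the multiples of $(w_C)$, and some $w_C$ equals $1$;
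\item exactly one $C$ contains $\xi$, and it has $w_C=-Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
The binary expansion of $Q$ gives numbers $Q_0=1$ and $Q_{s+1}=2Q_s+b_s$, with $b_s\in\{0,1\}$ and $Q_J=Q$. Start from the equations
$$x_s+x_s+b_sx_0+x'_{s+1}=0\quad(0\le s<J),\qquad x'_s+x_s=0\quad(0<s<J).$$
Replace each occurrence of an unknown $x$ by a new unknown $x^{**}$, and add another new unknown $x^*$ together with the equations $x+x^*=0$ and $x^*+x^{**}=0$. This turns each edge of the incidence multigraph into a path of length five.

Let $\Theta$ be the set of all the equations. To each unknown attach the set of equations in which it occurs, adding $\xi$ in the case of $x'_J$. These sets form $\mathcal C$. The solutions form a line, and the solution with $x_0=1$ consists of nonzero integers and has $x'_J=-Q$.
\end{proof}

The second ingredient adapts Lindstr\"om's coin weighing matrices \cite{Lin}, in their Fourier form (see \cite{Bsh}). Knop, Pilipczuk and Wrochna \cite[Lemma 7]{KPW} give $0/1$ matrices that distinguish a bounded vector from all other nonnegative integer vectors, which is the kind of uniqueness we need. Our additional task is to make the weighings out of two-way margins, to use almost all of those margins, and to exclude the unwanted cells.

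Fix an integer $m$. For nonempty $S\subseteq[m]$ put $L_S=\lfloor(|S|-1)/\log\beta\rfloor$, and let
$$\Phi=\{(S,i):\emptyset\ne S\subseteq[m],\ 0\le i\le L_S\}.$$
For each $\phi=(S,i)\in\Phi$, choose a family $\mathcal E_\phi$ of $\beta^i$ subsets of $S$ of even size. This is possible because $\beta^i\le2^{|S|-1}$.

Let $R$ consist of the subsets $X\subseteq[m]$ together with the integers $k\in[m]$. We regard $\phi$ as a $0/1$ function on $R$, where $\phi(X)=1$ exactly when $X\cap S\in\mathcal E_\phi$, and $\phi(k)=1$ exactly when $k=|S|$. Then
\begin{equation}\label{eq:fourier}
\sum_{X\subseteq[m]}(-1)^{|X\cap U|}\phi(X)=
\begin{cases}0&\text{if }U\not\subseteq S,\\ 2^{m-|S|}\beta^i&\text{if }U=S.\end{cases}
\end{equation}

A {\em block} consists of variables $y_\phi,y'_\phi$ for $\phi\in\Phi$, and $z_{\rho\rho'}$ for $\rho,\rho'\in R$. It has $2|\Phi|+(2^m+m)^2=(1+o(1))4^m$ variables. The block is {\em off} if all of them are zero. It is {\em in state} $(\phi,\phi')$ if $y_\phi=y'_{\phi'}=1$, its other $y$ and $y'$ variables are zero, and $z_{\rho\rho'}=\phi(\rho)\phi'(\rho')$ for all $\rho,\rho'$.

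Take $B$ ordered blocks and the variable $\xi$. A {\em single} cell has one block in some state and all other variables zero. A {\em double} cell has two blocks in some states, $\xi=1$, and all other variables zero. Let the states of a double cell, in the order of their blocks, be $(\phi_1,\phi_2)$ and $(\phi_3,\phi_4)$, with $\phi_j=(S_j,i_j)$. Its {\em shape} is $\mathbf S=(S_1,\dots,S_4)$ and its {\em exponent} is $i_1+\dots+i_4$. We call it {\em greedy} if
$$j<j'\ \text{ and }\ i_{j'}>0\quad\text{imply}\quad i_j=L_{S_j}.$$
For each pair of blocks, each shape, and each exponent from $0$ to $\sum_jL_{S_j}$, there is exactly one greedy cell.

Let $\mathcal D$ be the set of greedy cells. For $D\in\mathcal D$, let $D'$ and $D''$ be the two single cells obtained by keeping one of its two active blocks. Apply Lemma~\ref{lem:switch} with $Q=a|\mathcal D|$, and define
\begin{equation}\label{eq:w}
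w=a\sum_{D\in\mathcal D}(e_D-e_{D'}-e_{D''})+\sum_{C\in\mathcal C}w_Ce_C+w_\emptyset e_\emptyset,
\end{equation}
where $w_\emptyset$ is chosen to make the entries sum to zero.

\begin{lemma}\label{lem:unique}
The table $|w|$ is the only table with its two-way margins.
\end{lemma}

\begin{proof}
Let $t$ have the same two-way margins. Two variables can occur together in a record of $t$ only if they do so in a cell of $\supp(w)$.

{\em Step 1: the switch.} This step is a version of the clique argument in \cite[Lemma 8]{KNP}. By Lemma~\ref{lem:switch}(1), a record containing $\theta\in\Theta$ lies inside one set $C\in\mathcal C$. Indeed, elements from two different sets through $\theta$ could only occur together by closing a cycle of length four or six.

For each $C\ni\theta$ choose $\theta_C\in C\setminus\{\theta\}$. Exactly $|w_C|$ records contain both $\theta$ and $\theta_C$, and they lie inside $C$. Different sets $C$ give different records, so together these account for all $\sum_{C\ni\theta}|w_C|$ records containing $\theta$. This holds for every choice of the $\theta_C$, so each such record is an entire set $C$.

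Hence the records meeting $\Theta$ are the sets $C$, with multiplicities $|w_C|$. Remove them from both tables.

{\em Step 2: the possible records.} We use quadratics that vanish on the empty, single and double cells, and therefore sum to zero over $t$. Once such a quadratic is known to be nonnegative on every record, it vanishes on every record.

In each block, first use $y_\phi y_{\phi'}$ and $y'_\phi y'_{\phi'}$ for $\phi\ne\phi'$, and $(\sum y_\phi-\sum y'_\phi)^2$. These show that a record contains either no $y$ or $y'$ variable of the block, or exactly one of each.

So $Y=\sum_\phi\phi(\rho)y_\phi$ and $Y'=\sum_\phi\phi(\rho')y'_\phi$ take values in $\{0,1\}$. The quadratic
$$YY'+z_{\rho\rho'}(3-2Y-2Y')$$
is then nonnegative, and it vanishes only if $z_{\rho\rho'}=YY'$. Thus every block is off or in a state.

Let $\kappa$ be the sum of all the $y$ variables, which counts the blocks that are not off. The quadratic $\kappa(\kappa-1)+\xi(4-3\kappa)$ equals $\kappa(\kappa-1)$ when $\xi=0$ and $(\kappa-2)^2$ when $\xi=1$. So every record is empty, single or double.

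A double cell that is not greedy contains two of the $y$ and $y'$ variables that witness this. They never occur together in $\supp(w)$. Hence all double records are greedy.

{\em Step 3: the double cells.} Fix two blocks. Write $a+\delta(\mathbf S,i)\ge0$ for the entry of $t$ at their greedy cell of shape $\mathbf S$ and exponent $i$. The margin of $z_{\rho_1\rho_2}$ in the first block and $z_{\rho_3\rho_4}$ in the second gives
\begin{equation}\label{eq:weigh}
\sum_{\mathbf S,i}\delta(\mathbf S,i)\prod_{j=1}^4\phi_j(\rho_j)=0\qquad(\rho_1,\dots,\rho_4\in R),
\end{equation}
where the $\phi_j$ are those of the cell indexed by $(\mathbf S,i)$.

Suppose that $\delta\ne0$. Among the shapes with $\delta(\mathbf S,\cdot)\ne0$, choose one that maximizes $\sum_j|S_j|$, and put $k_j=|S_j|$. Let $\mathbf U$ be any shape with $|U_j|=k_j$ for all $j$. In \eqref{eq:weigh} take $\rho_j=X_j\subseteq[m]$, multiply by $\prod_j(-1)^{|X_j\cap U_j|}$, and sum over the $X_j$. By \eqref{eq:fourier}, only shapes that contain $\mathbf U$ coordinatewise contribute. By maximality, only $\mathbf U$ itself can do so. Thus
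$$\sum_i\bigl(a+\delta(\mathbf U,i)\bigr)\beta^i=\sum_i a\beta^i.$$

The right side is an expansion in base $\beta$. Among all ways of writing a number as a sum of powers of $\beta$, this expansion is the unique one with fewest terms, since each carry reduces the number of terms. So $\sum_i\delta(\mathbf U,i)\ge0$, with equality only if $\delta(\mathbf U,\cdot)=0$.

On the other hand, \eqref{eq:weigh} with $\rho_j=k_j$ says that these sums, over all such $\mathbf U$, add up to zero. Hence $\delta(\mathbf U,\cdot)=0$ for all of them, contrary to the choice of the $k_j$. So $t$ and $|w|$ agree on the double cells.

{\em Step 4: the remaining cells.} The margin of $y_\phi$ and $y'_{\phi'}$ in a block counts the records in which that block has state $(\phi,\phi')$. This determines the entries at the single cells. The total count then determines the entry at the empty cell.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:w}]
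Take $m=\lfloor\frac12\log(n/\log n)\rfloor$, and let $B$ be the largest number of blocks that fit into $n-\sqrt n$ variables. Then $B\to\infty$ and $B4^m=(1+o(1))n$. The average size of a nonempty subset of $[m]$ is at least $m/2$, and $\log\beta=o(m)$. Therefore
$$|\mathcal D|\ge\binom B2(2^m-1)^4\cdot4\Bigl(\frac{m/2-1}{\log\beta}-1\Bigr)=\Bigl(\frac12-o(1)\Bigr)\frac{n^2\log n}{\log\beta}.$$
Since $a\ge\log\beta$, we have $Q=a|\mathcal D|\ge n^2$ for large $n$. This gives (c).

The number $Q$ is bounded by a polynomial in $n$, so the switch uses $O(\log n)$ variables. Some of the $n-1$ variables are thus left over. We set them to zero, which gives (d). They are then zero in every record of any table with the margins of $|w|$, so Lemma~\ref{lem:unique} gives (b).

For (a), note first that each variable sums to zero against $w$. For block variables this holds term by term in \eqref{eq:w}. For $\Theta$ it is Lemma~\ref{lem:switch}(2), and for $\xi$ it reads $a|\mathcal D|-Q=0$. The total is also zero, so $w$ is a move for the one-way margins.

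Let $f$ be another such move with $-w^-\le f\le w^+$. On $\mathcal C$ it equals $\lambda w$, and $\lambda\in\{0,1\}$ because some $w_C$ is $1$. Replacing $f$ by $w-f$ if necessary, we may assume that $\lambda=0$. The margin of $\xi$ now says that the entries of $f$ on the double cells sum to zero. They are nonnegative, so they vanish. The margins of the $y$ variables then say that the entries on the single cells sum to zero. They are nonpositive, so they vanish too. Finally the total gives $f_\emptyset=0$. Hence $w$ is primitive.
\end{proof}

\section{Closing Remarks}

Our results concern margins for which linear programming misses a disclosure altogether, that is, $\LP=0<\IP$. In every fixed model their frequency in $M(q)$ is $O(1/q)$. By Theorem~\ref{thm:codim}, no higher power of $q$ can be guaranteed, however large the missed count is required to be. The exponentially large codimension found in \cite{OShea} is therefore a feature of Sullivant's example and does not follow from the size of its gap.

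We have not estimated the constant $c_m$, and Theorem~\ref{thm:rare}(2) is informative only when $q>N^3$. We also make no claim about the frequency of gaps at margins whose linear lower bound is already positive.

The entries of primitive moves are at most $N^{O(N)}$, by \cite[Theorem 4.7]{Stu} and Hadamard's inequality. So the number of binary variables in Theorem~\ref{thm:codim} is within a constant factor of the fewest on which a Gr\"obner gap of the guaranteed size can occur. That construction releases margins of very high order, however, while the wide moves need only two-way margins. This leaves the following question.

\begin{question}
Do the models $K_n$ have arbitrarily large Gr\"obner gaps on standard pairs of codimension one?
\end{question}

\begin{thebibliography}{99}

\bibitem{ADEOW} I.~Aliev, J.~A. De Loera, F.~Eisenbrand, T.~Oertel and R.~Weismantel, {\em The support of integer optimal solutions}, SIAM J. Optim. 28 (2018), 2152--2157.

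\bibitem{BJK} S.~Berndt, K.~Jansen and K.-M. Klein, {\em New bounds for the vertices of the integer hull}, arXiv:2006.10847.

\bibitem{BerSul} D.~I. Bernstein and S.~Sullivant, {\em Unimodular binary hierarchical models}, J. Combin. Theory Ser. B 123 (2017), 97--125.

\bibitem{Bsh} N.~H. Bshouty, {\em Optimal algorithms for the coin weighing problem with a spring scale}, Proceedings of COLT 2009.

\bibitem{DO1} J.~A. De Loera and S.~Onn, {\em Markov bases of three-way tables are arbitrarily complicated}, J. Symbolic Comput. 41 (2006), 173--181.

\bibitem{DO2} J.~A. De Loera and S.~Onn, {\em All linear and integer programs are slim 3-way transportation programs}, SIAM J. Optim. 17 (2006), 806--821.

\bibitem{DevSul} M.~Develin and S.~Sullivant, {\em Markov bases of binary graph models}, Ann. Comb. 7 (2003), 441--466.

\bibitem{ES} F.~Eisenbrand and G.~Shmonin, {\em Carath\'eodory bounds for integer cones}, Oper. Res. Lett. 34 (2006), 564--568.

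\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi, {\em On two problems of information theory}, Publ. Math. Inst. Hungar. Acad. Sci. 8 (1963), 229--243.

\bibitem{HosStu} S.~Ho\c{s}ten and B.~Sturmfels, {\em Computing the integer programming gap}, Combinatorica 27 (2007), 367--382.

\bibitem{HosSul} S.~Ho\c{s}ten and S.~Sullivant, {\em Gr\"obner bases and polyhedral geometry of reducible and cyclic models}, J. Combin. Theory Ser. A 100 (2002), 277--301.

\bibitem{Kho} A.~G. Khovanskii, {\em Newton polyhedron, Hilbert polynomial, and sums of finite sets}, Funct. Anal. Appl. 26 (1992), 276--281.

\bibitem{KPW} D.~Knop, M.~Pilipczuk and M.~Wrochna, {\em Tight complexity lower bounds for integer linear programming with few constraints}, arXiv:1811.01296.

\bibitem{KNP} D.~Kr\'al', S.~Norine and O.~Pangr\'ac, {\em Markov bases of binary graph models of $K_4$-minor free graphs}, J. Combin. Theory Ser. A 117 (2010), 759--765.

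\bibitem{Lin} B.~Lindstr\"om, {\em On a combinatorial problem in number theory}, Canad. Math. Bull. 8 (1965), 477--490.

\bibitem{OShea} E.~O'Shea, {\em On the occurrence of large gaps in small contingency tables}, arXiv:0912.0702.

\bibitem{Stu} B.~Sturmfels, {\em Gr\"obner Bases and Convex Polytopes}, University Lecture Series 8, Amer. Math. Soc., 1996.

\bibitem{STV} B.~Sturmfels, N.~V. Trung and W.~Vogel, {\em Bounds on degrees of projective schemes}, Math. Ann. 302 (1995), 417--432.

\bibitem{Sul} S.~Sullivant, {\em Small contingency tables with large gaps}, SIAM J. Discrete Math. 18 (2005), 787--793.

\bibitem{Wat} N.~J. Watson, {\em A computational investigation of large gaps in contingency tables}, Senior Honors Project 151, James Madison University, 2016.

\end{thebibliography}

\end{document}
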